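\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,a4wide,times}

\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\PLKw}{\mathbf{PLKw}}
\newcommand{\Sys}{\mathbb{PLKW}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Completeness Proof for Knowing Whether}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Wang and van Ditmarsch proved that their multi-agent system $\Sys$ for
knowing whether is complete over the class of all Kripke frames. We give a
short finitary proof. The worlds of the countermodel to a formula are the
consistent descriptions of the truth values of its subformulas, and an agent
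considers a description possible exactly when she does not know whether it
holds. Unlike the original proof and the earlier method of Kuhn, this needs no
substitute for the missing operator `knowing that' and no maximal consistent
sets. A limit version, which does use maximal consistent sets, proves the
completeness of the known extensions for every combination of reflexivity,
transitivity and euclidicity.
\end{abstract}

\section{Introduction}

In `Knowing whether' \cite{FWvD13}, Fan, Wang and van Ditmarsch study the
epistemic language whose only modalities are of the form `agent $i$ knows
whether $\phi$', written $\Kw_i\phi$. Their main result (Theorem~22 there) is
that a Hilbert system called $\Sys$ derives every formula valid on all frames.
The obstacle to proving this is that the usual canonical relation is defined
from what an agent knows to be true, and this language cannot express that.

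The same operator has a longer history under the name \emph{non-contingency}
\cite{MR66}. Its minimal logic was axiomatized by Humberstone \cite{Hum95} and
by Kuhn \cite{Kuh95}, whose completeness proof is the simplest earlier one that
we know. These papers and \cite{FWvD13} all meet the obstacle in one way. They
attach to each maximal consistent set a collection of formulas that stands in
for the known truths, prove that it behaves as known truths should, and then
construct successors as in normal modal logic.

This detour can be omitted. Suppose that only finitely many questions matter,
and that $t$ is a complete list of answers to them. If the agent is in doubt
about any of the questions, she cannot know that $t$ is correct. So she knows
whether $t$ just when she has excluded it. If she is in doubt about none of
them, she knows whether $t$ for every $t$, and we lose nothing by giving her no
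accessible worlds. In both cases we may therefore stipulate:
\begin{center}
\emph{$t$ is accessible if and only if the agent does not know whether $t$.}
\end{center}
With this definition, the two characteristic axioms of $\Sys$ give the two
directions of the Truth Lemma directly. The theorems below are known; our
contribution is the proof.

Section~\ref{sec.logic} fixes the notation. Section~\ref{sec.ax} contains the
whole proof of the main theorem, for arbitrary sets of agents and variables.
Section~\ref{sec.ext}, on which that proof does not depend, covers the other
frame classes axiomatized in \cite{FWvD13}. Section~\ref{sec.comp} compares the
argument with earlier ones, and Section~\ref{sec.concl} concludes.

\section{Syntax and semantics}\label{sec.logic}

\begin{definition}[Language]
For a set $\mathbf P$ of variables and a set $\mathbf I$ of agents, the
formulas of $\PLKw$ are given by
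\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kw_i\phi
\qquad(p\in\mathbf P,\ i\in\mathbf I).
\]
The other Boolean connectives are the usual abbreviations.
\end{definition}

\begin{definition}[Models and truth]
A \emph{frame} consists of a non-empty set $S$ and a relation
${\to_i}\subseteq S\times S$ for each agent $i$. A \emph{model} $\M$ adds a set
$V(p)\subseteq S$ for each variable $p$. Variables, $\top$ and the Boolean
connectives are interpreted classically, and
\[
\M,s\vDash\Kw_i\phi\quad\text{iff}\quad
\phi\text{ has the same truth value at all $t$ with }s\to_i t.
\]
A formula is \emph{valid} on a class of frames if it holds at each world of
each model on a frame of the class. For the class of all frames we write
$\vDash\phi$.
\end{definition}

When $s\to_i t$ we call $t$ an \emph{$i$-successor} of $s$. A frame is called
reflexive, transitive or Euclidean when all its relations are.

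\section{Axiomatization}\label{sec.ax}

We recall the system, rewrite three of its principles in a convenient form,
and then build the countermodel.

\subsection{Proof system and soundness}

\begin{definition}[Proof system $\Sys$ \cite{FWvD13}]
The axioms and rules are:
\[
\begin{array}{ll}
\ax{TAUT} & \text{instances of propositional tautologies}\\
\ax{KwCon} & \Kw_i(\chi\to\phi)\land\Kw_i(\neg\chi\to\phi)\to\Kw_i\phi\\
\ax{KwDis} & \Kw_i\phi\to\Kw_i(\phi\to\psi)\lor\Kw_i(\neg\phi\to\chi)\\
\ax{Kw}{\lra} & \Kw_i\phi\lra\Kw_i\neg\phi\\
\ax{MP} & \phi,\ \phi\to\psi\ /\ \psi\\
\ax{NECKw} & \phi\ /\ \Kw_i\phi\\
\ax{REKw} & \phi\lra\psi\ /\ \Kw_i\phi\lra\Kw_i\psi
\end{array}
\]
We write $\vdash\phi$ if $\phi$ is derivable, and $\alpha\vdash\beta$ for
$\vdash\alpha\to\beta$. A formula $\alpha$ is \emph{consistent} if
$\nvdash\neg\alpha$.
\end{definition}

\begin{proposition}[Soundness]
If $\vdash\phi$, then $\vDash\phi$.
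\end{proposition}

\begin{proof}
For \ax{KwCon}, let $\phi$ be true at a successor $t$ and false at a successor
$u$. Then $\chi\to\phi$ and $\neg\chi\to\phi$ are both true at $t$, and one of
them is false at $u$. For \ax{KwDis}, if $\phi$ fails at all successors then
$\phi\to\psi$ holds at all of them, and if $\phi$ holds at all successors then
so does $\neg\phi\to\chi$. The rest is immediate.
\end{proof}

By \ax{REKw} and $\ax{Kw}{\lra}$, the argument of $\Kw_i$ may be negated or
replaced by a provable equivalent. We do this without comment. Up to such
replacements, the next lemma merely restates \ax{NECKw}, \ax{KwCon} and
\ax{KwDis}.

\begin{lemma}\label{lem.ax}\
\begin{enumerate}
\item[(a)] If $\alpha$ is inconsistent, then $\vdash\Kw_i\alpha$.
\item[(b)] $\Kw_i(\alpha\land\chi)\land\Kw_i(\alpha\land\neg\chi)\vdash\Kw_i\alpha$.
\item[(c)] If $\alpha\vdash\phi$ and $\beta\vdash\neg\phi$, then
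$\Kw_i\phi\vdash\Kw_i\alpha\lor\Kw_i\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \ax{NECKw} to $\neg\alpha$.
(b) Negate the three arguments in the instance
$\Kw_i(\chi\to\neg\alpha)\land\Kw_i(\neg\chi\to\neg\alpha)\to\Kw_i\neg\alpha$
of \ax{KwCon}.
(c) In the instance
$\Kw_i\phi\to\Kw_i(\phi\to\neg\alpha)\lor\Kw_i(\neg\phi\to\neg\beta)$ of
\ax{KwDis}, the last two arguments are equivalent to $\neg\alpha$ and
$\neg\beta$.
\end{proof}

\subsection{Completeness}

A \emph{description} of a list of formulas $\sigma_1,\dots,\sigma_n$ is a
conjunction $\pm\sigma_1\land\dots\land\pm\sigma_n$, where $\pm\sigma$ is
$\sigma$ or $\neg\sigma$; for $n=0$ it is $\top$. The disjunction of all
descriptions of a list is a tautology, so every consistent formula is
consistent with one of them.

Fix a formula $\theta$ with $\nvdash\theta$, and let $\sigma_1,\dots,\sigma_n$
be its subformulas.

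\begin{definition}[Finite model]\label{def.fin}
Let $S$ be the set of consistent descriptions of $\sigma_1,\dots,\sigma_n$.
Extend each $s\in S$ to a consistent formula $s^+$ by conjoining a description
of the finitely many formulas $\Kw_i t$, where $t\in S$ and $i$ occurs in
$\theta$. The model $\M_\theta$ has domain $S$, valuation
$V(p)=\{s\in S\mid s\vdash p\}$, and relations
\[
s\to_i t\quad\text{iff}\quad s^+\vdash\neg\Kw_i t.
\]
\end{definition}

For each subformula $\phi$ of $\theta$, exactly one of $s\vdash\phi$ and
$s\vdash\neg\phi$ holds. As $s^+$ is consistent, it follows that
$s\vdash\phi$ iff $s^+\vdash\phi$.

\begin{lemma}[Truth Lemma]\label{lem.truth}
For all $s\in S$ and all subformulas $\phi$ of $\theta$:
$\M_\theta,s\vDash\phi$ iff $s\vdash\phi$.
\end{lemma}

\begin{proof}
We use induction on subformulas. The atomic and Boolean cases follow from the
definition of $V$ and the preceding remark. Consider $\Kw_i\phi$.

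Suppose $\Kw_i\phi$ is false at $s$. By the induction hypothesis, $s$ has
$i$-successors $t$ and $u$ with $t\vdash\phi$ and $u\vdash\neg\phi$. Since
$s^+\vdash\neg\Kw_i t\land\neg\Kw_i u$, Lemma~\ref{lem.ax}(c) gives
$s^+\vdash\neg\Kw_i\phi$. Hence $s\nvdash\Kw_i\phi$.

Suppose $\Kw_i\phi$ is true at $s$. By the induction hypothesis, there is
$\psi\in\{\phi,\neg\phi\}$ such that no $i$-successor $t$ of $s$ has
$t\vdash\psi$. Then
\[
s^+\vdash\Kw_i(\psi\land d)\qquad
\text{for every description $d$ of }\sigma_1,\dots,\sigma_n.
\]
Indeed, if $\psi\land d$ is inconsistent, this is Lemma~\ref{lem.ax}(a).
Otherwise $d\in S$ and $d\vdash\psi$. So $d$ is not an $i$-successor of $s$,
which means that $s^+\vdash\Kw_i d$, and $d$ is equivalent to $\psi\land d$.

Now apply Lemma~\ref{lem.ax}(b) to each pair of descriptions that differ only
in the last conjunct. This gives the displayed statement for
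$\sigma_1,\dots,\sigma_{n-1}$. After $n$ such steps we have
$s^+\vdash\Kw_i\psi$. Hence $s\vdash\Kw_i\phi$.
\end{proof}

\begin{theorem}[Completeness]\label{thm.main}
Every formula of $\PLKw$ that is valid on all frames is derivable in $\Sys$.
Moreover, an underivable formula with $n$ subformulas has a countermodel with
at most $2^n$ worlds.
\end{theorem}

\begin{proof}
If $\nvdash\theta$, then $\neg\theta$ is consistent with some description $s$
of the subformulas of $\theta$. Thus $s\in S$ and $s\nvdash\theta$, and
Lemma~\ref{lem.truth} gives $\M_\theta,s\nvDash\theta$.
\end{proof}

\section{Axiomatization: extensions}\label{sec.ext}

The formulas $s^+$ were chosen independently of each other, so there is no
reason for $\M_\theta$ to be, say, transitive. To obtain frame properties we
let the descriptions grow without bound.

\begin{definition}[Extensions of $\Sys$]\label{def.ext}
An \emph{extension} is $\Sys$ together with any selection of the following
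schemas, for all agents. \emph{Its frames} are those with all the
corresponding properties.
\[
\begin{array}{|l|l|l|}
\hline
\ax{KwT} & \Kw_i\phi\land\Kw_i(\phi\to\psi)\land\phi\to\Kw_i\psi & \text{reflexive}\\
\ax{Kw4} & \Kw_i\phi\to\Kw_i(\Kw_i\phi\lor\psi) & \text{transitive}\\
\ax{Kw5} & \neg\Kw_i\phi\to\Kw_i(\neg\Kw_i\phi\lor\psi) & \text{Euclidean}\\
\hline
\end{array}
\]
\end{definition}

This covers the systems of \cite{FWvD13} for $\mathcal T$, $4$, $5$, $45$,
$\mathcal S4$ and $\mathcal S5$. The last two are presented there with
\ax{KwT} and the weaker axiom $\gamma\to\Kw_i\gamma$, where $\gamma$ has the
form $\Kw_i\phi$ or $\neg\Kw_i\phi$, respectively. As observed there, the
theorems are the same. The weaker axiom is the case $\psi=\bot$, and
conversely \ax{KwT}, with \ax{NECKw} applied to $\gamma\to\gamma\lor\psi$,
gives $\gamma\land\Kw_i\gamma\vdash\Kw_i(\gamma\lor\psi)$.

\begin{proposition}
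Each extension is sound for its frames.
\end{proposition}

\begin{proof}
At a reflexive world, $\phi\land\Kw_i\phi$ makes $\phi$ true at all
$i$-successors, so $\phi\to\psi$ and $\psi$ agree on them. In a transitive
frame the truth of $\Kw_i\phi$ passes from a world to its $i$-successors, and
in a Euclidean frame the truth of $\neg\Kw_i\phi$ does.
\end{proof}

Fix an extension, to which $\vdash$ and consistency now refer, and a formula
$\theta$ with $\nvdash\theta$. Lemma~\ref{lem.ax} holds with the same proof. We
work in the countable language generated by the variables and agents of
$\theta$, enumerated as $\sigma_1,\sigma_2,\dots$. Other agents receive the
identity relation, and other variables any value. If $t$ is a maximal
consistent set in this language, let $t_n$ be the description of
$\sigma_1,\dots,\sigma_n$ that belongs to $t$. Thus $\phi\in t$ iff
$t_n\vdash\phi$ for all large $n$.

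\begin{definition}[Limit model]\label{def.lim}
The worlds of $\M_\infty$ are the maximal consistent sets,
$V(p)=\{s\mid p\in s\}$, and
\[
s\to_i t\quad\text{iff}\quad \Kw_i t_n\notin s\text{ for all large }n.
\]
\end{definition}

\begin{lemma}[Truth Lemma for the limit model]\label{lem.truthlim}
$\M_\infty,s\vDash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
We give the induction step for $\Kw_i\phi$. If $s$ has $i$-successors $t,u$
with $\phi\in t$ and $\neg\phi\in u$, then Lemma~\ref{lem.ax}(c), applied to
$t_n$ and $u_n$ for large $n$, gives $\Kw_i\phi\notin s$.

Conversely, let $\Kw_i\phi\notin s$, and let $\psi$ be either of $\phi$ and
$\neg\phi$. Then $\Kw_i\psi\notin s$. By Lemma~\ref{lem.ax}(b) we can choose
signs one after another so that $d_n=\pm\sigma_1\land\dots\land\pm\sigma_n$
satisfies $\Kw_i(\psi\land d_n)\notin s$ for every $n$. Each $\psi\land d_n$ is
consistent by Lemma~\ref{lem.ax}(a), so some maximal consistent set $t$
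contains them all. For large $n$, the formula $t_n=d_n$ is equivalent to
$\psi\land d_n$, whence $s\to_i t$. So one $i$-successor of $s$ contains $\phi$
and another contains $\neg\phi$.
\end{proof}

\begin{lemma}\label{lem.frame}
Let $s\to_i t$ in $\M_\infty$.
\begin{enumerate}
\item If $\Kw_i(\gamma\lor\psi)\in s$ for all $\psi$, then $\gamma\in t$.
\item If the extension has \ax{Kw4}, then $t\to_i u$ implies $s\to_i u$.
\item If the extension has \ax{Kw5}, then $s\to_i u$ implies $t\to_i u$.
\item If the extension has \ax{KwT}, then $s\to_i s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $n$ is any sufficiently large number.
\begin{enumerate}
\item If $\gamma\notin t$, then $\gamma\lor\neg t_n$ is equivalent to
$\neg t_n$. So $\Kw_i t_n\in s$, contradicting $s\to_i t$.
\item By \ax{Kw4} and item 1, $\Kw_i u_n\in s$ would give $\Kw_i u_n\in t$.
\item By \ax{Kw5} and item 1, $\neg\Kw_i u_n\in s$ gives $\neg\Kw_i u_n\in t$.
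\item We may assume $t\neq s$. Then $s_n\vdash\neg t_n$, so
$\Kw_i(s_n\to\neg t_n)\in s$. Since $s_n\in s$ and $\Kw_i\neg t_n\notin s$,
\ax{KwT} gives $\Kw_i s_n\notin s$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm.ext}
Each extension in Definition~\ref{def.ext} derives every formula valid on its
frames.
\end{theorem}

\begin{proof}
If $\nvdash\theta$, then some maximal consistent set contains $\neg\theta$, and
$\theta$ is false there by Lemma~\ref{lem.truthlim}. By Lemma~\ref{lem.frame},
$\M_\infty$ is transitive given \ax{Kw4} and Euclidean given \ax{Kw5}. Given
\ax{KwT}, add a loop $s\to_i s$ wherever $s$ has no $i$-successor. The result
is reflexive by Lemma~\ref{lem.frame}(4), and such loops preserve transitivity
and euclidicity. They change no truth values, since every $\Kw_i\phi$ holds at
a world with at most one $i$-successor.
\end{proof}

Theorems~\ref{thm.main} and~\ref{thm.ext} are stated for single formulas, as in
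\cite{FWvD13}. Strong completeness follows by first-order compactness, because
the truth conditions and the frame properties are first-order.

\section{Comparison with the literature}\label{sec.comp}

The canonical relation of \cite{FWvD13} treats $\neg\phi$ as known when
$\Kw_i\phi\land\Kw_i(\phi\to\psi)\land\neg\Kw_i\psi$ holds for some $\psi$; this
`almost definability' method is developed further in \cite{FWvD15}. To produce
successors, \cite{FWvD13} derives two auxiliary theorems and then, by induction,
an infinite family of further ones (Lemmas~17 and~18 and Proposition~19 there).
Our proof uses none of them.

The closest earlier proof is Kuhn's \cite{Kuh95}, which simplifies
Humberstone's \cite{Hum95}. In the present notation it rests on the set
\[
\lambda_i(s)=\{\gamma\mid\Kw_i(\gamma\lor\psi)\in s\text{ for all }\psi\},
\]
with $t$ accessible from $s$ iff $\lambda_i(s)\subseteq t$. Fan \cite{Fan18}
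showed that Humberstone's set is the same. Carried out for $\Sys$, this method
has four steps:
\begin{enumerate}
\item obtain the worlds from Lindenbaum's lemma, and define $\lambda_i$ by
quantifying over the language;
\item prove that $\lambda_i(s)$ contains $\top$ and is closed under conjunction
and consequence;
\item prove that $\Kw_i\phi\in s$ iff $\lambda_i(s)$ contains $\phi$ or
$\neg\phi$;
\item prove the Truth Lemma, constructing successors by applying Lindenbaum's
lemma to $\lambda_i(s)\cup\{\phi\}$ and $\lambda_i(s)\cup\{\neg\phi\}$.
\end{enumerate}
The axioms \ax{KwCon} and \ax{KwDis}, used in steps 2 and 3, are of course still
needed. In Section~\ref{sec.ax}, however, they act on the worlds themselves.
There is no intermediate set whose properties must be established, and no
successor has to be constructed. Each arrow is read off from the sign of one
formula, and a choice of finitely many signs replaces Lindenbaum's lemma. The
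countermodel is also finite without a subsequent filtration.

Two general devices in our proof are old. Finite models made of consistent
conjunctions are familiar from Fine \cite{Fin75} and from Kozen and Parikh
\cite{KP81}. Discarding the conjuncts of a description one at a time is the
last step of Kalm\'ar's completeness proof for propositional logic
\cite{Kal35}, here performed under $\Kw_i$. What we have not seen elsewhere is
the relation of Definition~\ref{def.fin} and the resulting proof of
Lemma~\ref{lem.truth}.

We claim less for Section~\ref{sec.ext}. Non-contingency was axiomatized over
transitive frames by Kuhn \cite{Kuh95} and over Euclidean frames by Zolin
\cite{Zol99}, and the harmlessness of loops at dead ends is a standard
observation in this literature. Moreover, the limit relation is Kuhn's relation
in another form. One inclusion is Lemma~\ref{lem.frame}(1). For the other, let
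$\lambda_i(s)\subseteq t$. As $\neg t_n\notin\lambda_i(s)$, there is for each
$n$ a formula $\alpha_n$ with $\alpha_n\vdash t_n$ and $\Kw_i\alpha_n\notin s$.
Let $\beta$ be whichever of $\alpha_1$ and $\neg\alpha_1$ is not in $t$. For
large $n$ we have $\beta\vdash\neg t_n$, so $\Kw_i t_n\notin s$ by
Lemma~\ref{lem.ax}(c).

Two recent papers aim at generality. Ding and Yang \cite{DY26} axiomatize
bundled modalities, of which ignorance is an example, by way of convex
neighbourhood models and representation results. Sierra Miranda, Wang and
Zenger \cite{SWZ26} use proof search to prove completeness over many frame
classes, for labelled sequent calculi rather than for a Hilbert system.

\section{Conclusions and further research}\label{sec.concl}

We have obtained the following.
\begin{itemize}
\item The completeness of $\Sys$ over all frames has a finitary proof, in which
a description is accessible iff the agent does not know whether it holds.
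\item The limit of this relation gives completeness for every combination of
reflexivity, transitivity and euclidicity.
\end{itemize}
Two matters lie outside this paper.
\begin{itemize}
\item For the extensions we gave up finiteness. It would be good to have a
finite construction for all of them that is as short as
Definition~\ref{def.fin}.
\item We have not revisited public announcements. In \cite{FWvD13} they are
treated by reduction to the static language, a step that does not depend on
how static completeness is proved.
\end{itemize}

\end{document}
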